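# A Short Proof for Online Video-Ad Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the online algorithm of Sumita, Kawase, Fujita, and Fukunaga for allocating video advertisements. Suppose that the feasible outcomes for each user are subset-closed and admit an $\alpha$-approximation oracle, and that no charge exceeds a known fraction $R$ of its advertiser's budget. They proved that their algorithm is $\alpha(1-1/\gamma)(1-R)$-competitive, where $\gamma=(1+R/\alpha)^{1/R}$. We give a simpler proof of the same bound, for the same algorithm and all $\alpha,R\in(0,1]$. It uses no linear program and constructs no dual certificate. It consists of one inequality per user and the observation that each advertiser loses at most one charge.

## 1 Introduction

Internet advertisements (hereafter "ads") must be assigned to users as they arrive, within the budgets of the advertisers. Mehta *et al.* [2007] modeled this task as the ad-auction problem and achieved the competitive ratio $1-1/e$ for small bids. Buchbinder *et al.* [2007] gave a primal-dual algorithm whose ratio depends explicitly on the size of the bids. Goel *et al.* [2010] allowed a user to receive a set of ads.

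Among the extensions of this problem, we focus on video-ad allocation, introduced by Sumita *et al.* [2017]. There, several ads share the viewing time of a user, and their prices may have to be envy-free. Sumita *et al.* handled this in a general framework in which an approximation oracle chooses the ads and the prices together. Their main theorem (Theorem 2 of their paper) bounds the competitive ratio in that framework. We give a short and complete proof of it.

### 1.1 Our Contributions

Our results are as follows.

- We prove the theorem of Sumita *et al.* with no change to the algorithm, the assumptions, or the ratio (Theorem 1). The whole proof is in Section 3.2, and the only outside fact it uses is Bernoulli's inequality.
- We add two by-products. When $1/R$ is an integer, the bound is exact for this algorithm in the general framework, under worst-case oracle answers (Theorem 2). Changing the initial weights of the algorithm improves the guarantee to $\alpha(1-\gamma^{R-1})$ (Theorem 3).

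**Idea of the Proof**

The algorithm greedily maximizes revenue weighted by one number $w_i$ per advertiser. We scale these weights so that they start at $1-1/\gamma$, and we track the revenue that the offline optimum *has yet to collect*, valued at the *current* weights and multiplied by $\alpha$. This quantity starts at $\alpha(1-1/\gamma)\mathrm{OPT}$ and ends at zero.

In each round it changes for two reasons: a user leaves, and some weights decrease. Of each charge $p_i$, the part $w_ip_i$ pays for the first change and the part $(1-w_i)p_i$ pays for the second. Thus the factor $1-1/\gamma$ in the ratio is just the initial weight.

**Relationship with Earlier Proofs**

The simplest earlier proof known to us is that of Buchbinder *et al.* for the ad-auction problem, which Sumita *et al.* extended to their framework. It sets up a linear program (LP) and its dual, and assigns a dual variable to each user and each advertiser. It then checks feasibility, compares the increments of the two objectives, applies weak duality, and corrects for budget overflow. Our Lemma 2 replaces all but the last of these steps. Our Lemma 3 is a shortened form of their last step, in which a product formula replaces an induction.

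Several analyses of related problems avoid writing an LP. These include the economic analysis of online matching by Eden *et al.* [2021] and the LP-free certificates used by Udwani [2021] and surveyed by Niazadeh and Udwani [2026]. They still distribute the revenue over the two sides of the market and verify covering inequalities for the accumulated amounts. Our comparison with the optimum is completed within each round.

The general technique is not ours. Awerbuch *et al.* [1993] analyzed exponential weights without an LP. Bounding the loss of the remaining optimum by the current gain is the pattern of local-ratio proofs, and of the analysis of greedy allocation by Lehmann *et al.* [2006]. Farhadi and Hajiaghayi [2026] use, for edge-weighted matching, a potential on the vertices that the optimum still needs. Local-ratio and primal-dual arguments are closely related [Bar-Yehuda and Rawitz, 2005], and our two parts of a charge are, up to scaling, the two dual increments of Buchbinder *et al.* Our contribution is the choice of scaling and potential that reduces the comparison in this theorem to a single inequality.

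### 1.2 Organization

Section 2 defines the framework and recalls how it covers envy-free pricing. Section 3 states the algorithm and proves the main theorem. Section 4 gives the two by-products, and Section 5 concludes.

## 2 Video-Ad Allocation Problem

### 2.1 Setting

There are advertisers $N=\{1,\dots,n\}$ with budgets $B_i>0$, and users $M=\{1,\dots,m\}$ who arrive in this order. An *outcome* consists of a set $S\subseteq N$ of ads and a vector $p\in\mathbb{R}_+^N$ of charges that vanishes outside $S$. Only the charges matter in the analysis, so we denote an outcome by $p$.

On arrival, user $j$ reveals a nonempty set $\mathcal{C}_j$ of feasible outcomes. For known constants $\alpha,R\in(0,1]$, we assume the following.

- $\mathcal{C}_j$ is *subset-closed*: removing ads from a feasible outcome, and setting their charges to zero, gives a feasible outcome.
- Given $\delta\in[0,1]^N$, an oracle returns an $\alpha$-approximate solution of $\max_{p\in\mathcal{C}_j}\sum_i\delta_ip_i$.
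- Every $p\in\mathcal{C}_j$ satisfies $p_i\le RB_i$ for all $i\in N$.

Sumita *et al.* take $R$ to be the largest charge-to-budget ratio $R_{\max}$. Their bound is vacuous when $R_{\max}>1$.

An *offline solution* chooses $o_j=(o_{ij})_{i\in N}\in\mathcal{C}_j$ for each user $j$, subject to $\sum_j o_{ij}\le B_i$ for each $i$. Its revenue is $\sum_{i,j}o_{ij}$. We write OPT for the best offline revenue and ALG for the revenue of the online algorithm. The algorithm is *$\beta$-competitive* if $\mathrm{ALG}\ge\beta\cdot\mathrm{OPT}$ on every instance.

### 2.2 Envy-Free Pricing

This subsection describes the motivating special case. It is not used in the proof of Theorem 1.

Ad $i$ has a length $t_i$. For user $j$ it has a bid $b_{ij}\ge0$, and it takes $t_{ij}$ units of the user's viewing capacity $T_j$, where $t_{ij}$ and $T_j$ are positive integers. An outcome with ad set $S$ is feasible if $\sum_{i\in S}t_{ij}\le T_j$, $p_i\le b_{ij}$ for $i\in S$, and $p_i\ge p_{i'}$ whenever $i,i'\in S$ and $t_i\ge t_{i'}$. This family is subset-closed. For completeness, we include the dynamic program of Sumita *et al.*, with an explicit rule for equal lengths.

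**Lemma 1.** *For envy-free pricing, there is an oracle with $\alpha=1$ that runs in $O(n^2T_j)$ time.*

*Proof.* Number the ads by non-increasing $t_i$, breaking ties by non-decreasing $b_{ij}$. For a fixed $S$ and $i\in S$, feasibility forces $p_i\le\min\{b_{i'j}\mid i'\in S,\ i'\le i\}$. These upper bounds are non-increasing in $i$, and the tie rule makes them equal for ads of equal length. Hence they are feasible prices, and they are optimal for $S$.

It therefore suffices to scan the ads while remembering the smallest bid $q$ selected so far and the remaining time $t$. With $q'=\min\{q,b_{ij}\}$, the best value obtainable from ads $i,\dots,n$ satisfies
$$v(i,q,t)=\max\{v(i+1,q,t),\ \delta_iq'+v(i+1,q',t-t_{ij})\}.$$
The second option is allowed only if $t_{ij}\le t$, and $v(n+1,q,t)=0$. The optimum is $v(1,\max_i b_{ij},T_j)$, and backtracking gives an outcome attaining it. Since $q$ is always a bid, there are $O(n^2T_j)$ states. ☐

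## 3 Algorithm and Its Competitive Ratio

### 3.1 Algorithm

Let $\gamma=(1+R/\alpha)^{1/R}>1$. The following is the algorithm of Sumita *et al.*, without the LP variables that have no effect on its decisions.

**Algorithm 1.** Set $y_i^{(0)}=0$ for all $i\in N$. For each user $j=1,\dots,m$:

1. *Propose* an outcome $(p_{ij})_{i\in N}\in\mathcal{C}_j$ that $\alpha$-approximately maximizes $\sum_i(1-y_i^{(j-1)})p_i$ over $p\in\mathcal{C}_j$ and contains no advertiser with $y_i^{(j-1)}\ge1$.
2. *Cancel* the ad of each advertiser $i$ whose remaining budget is less than $p_{ij}$. Show the other ads and collect their charges.
3. For every $i\in N$, canceled or not, set
$$y_i^{(j)}=y_i^{(j-1)}\Bigl(1+\frac{p_{ij}}{\alpha B_i}\Bigr)+\frac{1}{\gamma-1}\cdot\frac{p_{ij}}{\alpha B_i}.$$

To carry out Step 1, call the oracle with $\delta_i=\max\{0,1-y_i^{(j-1)}\}$ and remove the ads with $\delta_i=0$.

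**Theorem 1** (Sumita *et al.* [2017]). *In the setting of Section 2.1, Algorithm 1 is $\alpha(1-1/\gamma)(1-R)$-competitive.*

As $R\to0$, the ratio tends to $\alpha(1-e^{-1/\alpha})$. With Lemma 1, this gives a pseudo-polynomial time algorithm for envy-free pricing whose guarantee tends to $1-1/e$.

### 3.2 Analysis

Define the *weight* $w_i^{(j)}=(1-1/\gamma)(1-y_i^{(j)})$, so that $w_i^{(0)}=1-1/\gamma$. Step 1 says that
$$\sum_i w_i^{(j-1)}p_{ij}\ \ge\ \alpha\sum_i w_i^{(j-1)}q_i\quad\text{for all }q\in\mathcal{C}_j, \tag{1}$$
$$p_{ij}=0\quad\text{whenever }w_i^{(j-1)}\le0. \tag{2}$$
Step 3 multiplies $y_i+\frac1{\gamma-1}=\frac{\gamma}{\gamma-1}(1-w_i)$ by $1+\frac{p_{ij}}{\alpha B_i}$. That is,
$$1-w_i^{(j)}=\bigl(1-w_i^{(j-1)}\bigr)\Bigl(1+\frac{p_{ij}}{\alpha B_i}\Bigr). \tag{3}$$
In particular, the weights stay below 1, and (3) can be rearranged as
$$\alpha B_i\bigl(w_i^{(j-1)}-w_i^{(j)}\bigr)=\bigl(1-w_i^{(j-1)}\bigr)p_{ij}\ \ge\ 0. \tag{4}$$

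We first show that the proposed charges are large, and then that little of them is canceled.

**Lemma 2.** *Every offline solution $o$ satisfies $\sum_{i,j}p_{ij}\ge\alpha\sum_{i,j}w_i^{(0)}o_{ij}$.*

*Proof.* Let $L_i^{(j)}=\sum_{k>j}o_{ik}\le B_i$ be the amount that $o$ collects from advertiser $i$ after user $j$, and let $V_j=\alpha\sum_i w_i^{(j)}L_i^{(j)}$. Then
$$
\begin{aligned}
V_{j-1}-V_j&=\alpha\sum_i w_i^{(j-1)}o_{ij}+\alpha\sum_i\bigl(w_i^{(j-1)}-w_i^{(j)}\bigr)L_i^{(j)}\\
&\le\sum_i w_i^{(j-1)}p_{ij}+\sum_i\bigl(1-w_i^{(j-1)}\bigr)p_{ij}\ =\ \sum_i p_{ij},
\end{aligned}
$$
by (1) for the first sum and (4) for the second. Sum over $j$ and use $V_m=0$. ☐

**Lemma 3.** *Each advertiser $i$ pays at least $(1-R)\sum_j p_{ij}$.*

*Proof.* For $0\le r\le R$, Bernoulli's inequality gives $\gamma^r=(1+R/\alpha)^{r/R}\le1+r/\alpha$. Hence (3) implies
$$1-w_i^{(j)}\ \ge\ \bigl(1-w_i^{(0)}\bigr)\,\gamma^{\sum_{k\le j}p_{ik}/B_i}. \tag{5}$$
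Suppose that a charge $p_{ij}$ is canceled. Then $\sum_{k\le j}p_{ik}>B_i$. Since $1-w_i^{(0)}=1/\gamma$, (5) gives $w_i^{(j)}<0$, and by (2) and (3) all later charges proposed to $i$ are zero. Thus at most one charge to $i$ is canceled, and its size is at most $RB_i<R\sum_k p_{ik}$. ☐

*Proof of Theorem 1.* By Lemmas 3 and 2,
$$\mathrm{ALG}\ \ge\ (1-R)\sum_{i,j}p_{ij}\ \ge\ (1-R)\,\alpha(1-1/\gamma)\,\mathrm{OPT}.\qquad ☐$$

The proof of Sumita *et al.* also compares ALG with the fractional optimum, in which each $o_j$ may be a convex combination of outcomes. Ours does so without change, because (1) is linear in $q$.

## 4 Tightness and Other Initial Weights

### 4.1 A Tight Instance

Sumita *et al.* word their theorem as giving the competitive ratio of Algorithm 1, and what they prove is the lower bound in Theorem 1. When $1/R$ is an integer, we obtain a matching upper bound by making each step of Section 3.2 nearly tight.

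**Theorem 2.** *Let $\alpha\in(0,1]$, let $R=1/k$ for a positive integer $k$, and let $0<\varepsilon<R$. There is an instance of the setting of Section 2.1 with $R_{\max}=R$, together with valid oracle answers, on which Algorithm 1 has $\mathrm{ALG}/\mathrm{OPT}\le\alpha(1-1/\gamma)(1-R+\varepsilon)$.*

*Proof.* Let $r_1=\varepsilon$ and $r_2=\dots=r_{k+1}=R$. Define $u_0=1-1/\gamma$ and $1-u_j=(1-u_{j-1})(1+r_j/\alpha)$. Since $\gamma=(1+R/\alpha)^k$, we have $u_0>\dots>u_k>0$ and $u_{k+1}=-\varepsilon/\alpha$. For $j=1,\dots,k+1$, put $s_j=r_ju_{j-1}/(\alpha u_0)\le r_j/\alpha$.

There are two advertisers, with $B_1=1$ and $B_2=2/\alpha$. Each user $j\le k+1$ has the outcomes $(0,0)$, $(r_j,0)$, and $(0,s_j)$. Then $k$ more users arrive, each with the outcomes $(0,0)$ and $(R,0)$.

When the weights are $(u_{j-1},u_0)$, the outcome $(r_j,0)$ is a valid oracle answer, and it changes the weights to $(u_j,u_0)$. Let the oracle give this answer for every $j\le k+1$. The last of these charges is canceled, and advertiser 1 has negative weight afterwards. Hence $\mathrm{ALG}=1-R+\varepsilon$.

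Offline, we collect $\sum_j s_j\le B_2$ from advertiser 2, and then 1 from advertiser 1 on the last $k$ users. Summing (4) gives
$$\alpha u_0\sum_j s_j=\sum_j u_{j-1}r_j=\sum_j r_j-\alpha(u_0-u_{k+1})=1-\alpha u_0.$$
Therefore $\mathrm{OPT}\ge1+\sum_js_j=1/(\alpha u_0)$. ☐

### 4.2 Avoiding Cancellations

The algorithm can be run from any initial weights in $[0,1)$, by choosing proposals that satisfy (1) and (2) and updating by (3). The proof of Lemma 2 remains valid. If the weights start slightly lower, no ad is ever canceled. Each advertiser may also have its own bound on the charges.

**Theorem 3.** *In the setting of Section 2.1, suppose that all feasible charges to advertiser $i$ are at most $R_iB_i$, for a known $R_i\in(0,1]$. Let $\gamma_i=(1+R_i/\alpha)^{1/R_i}$, and start the algorithm from $w_i^{(0)}=1-\gamma_i^{R_i-1}$. Then no ad is canceled, and every offline solution $o$ satisfies*
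$$\mathrm{ALG}\ \ge\ \alpha\sum_{i,j}\bigl(1-\gamma_i^{R_i-1}\bigr)o_{ij}.$$

*Proof.* Inequality (5) holds with $\gamma_i$ in place of $\gamma$. If $p_{ij}>0$, then $w_i^{(j-1)}>0$ by (2), so (5) gives $\sum_{k<j}p_{ik}<(1-R_i)B_i$. Hence advertiser $i$ can afford $p_{ij}$. Thus $\mathrm{ALG}=\sum_{i,j}p_{ij}$, and Lemma 2 applies. ☐

With $R_i=R$ for all $i$, this variant is $\alpha(1-\gamma^{R-1})$-competitive. For $R<1$ this exceeds the ratio in Theorem 1, because $x\mapsto1-\gamma^{-x}$ is strictly concave and vanishes at $0$. For example, at $\alpha=1$ and $R=1/2$ the guarantee rises from $5/18$ to $1/3$.

## 5 Conclusion

We proved the guarantee of Sumita *et al.* by valuing the future revenue of the optimum at the current weights. The proof shows where each factor comes from: $\alpha$ from the oracle, $1-1/\gamma$ from the initial weight, and $1-R$ from the one charge that an advertiser can lose. One direction for future work is to find an equally short argument when viewing capacities are uncertain.
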